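# Moment-Based Adjustment for Chance in Clustering Comparisons: How Far Each Step Can Go

Claude

*Autonomous unpublished manuscript*

## Abstract

The standardized mutual information (SMI) uses two null moments to reduce the bias that arises when one of $m$ clusterings is selected against a reference. We ask how far this approach can go when the candidates are independent and random. For every fixed $k\ge2$ we construct a reference on $N$ records and two lists of cluster sizes with the same length, the same entropy, and exactly the same first $k$ null moments of mutual information (MI). Take any measure that increases with MI and is adjusted through these quantities. If half the candidates follow each list and $N^{(k-1)/(k+1)}\ll\ln m\ll N$, one list wins with probability tending to 1. The exponent is optimal for references made of pairs and candidates with no cluster above $N/2$. For SMI we also treat arbitrary cluster sizes. It is asymptotically unbiased when $\ln m=o(\nu^{1/3})$, where $\nu$ is the least value of $\mathrm{Var}(N\cdot\mathrm{MI})/(1+\ln N)^2$ among the candidates. In the worst case, no other way of shifting and scaling MI improves this range.

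## 1. Introduction

A common use of a comparison measure is to pick, from many clustering solutions, the one closest to a reference. If every solution is unrelated to the reference, each should be picked equally often. The Mutual Information (MI) fails this requirement. Romano et al. (2014) observed that the Adjusted Mutual Information (AMI), which subtracts the null mean, fails it too. They added a second moment and defined

$$\mathrm{SMI}=\frac{\mathrm{MI}-E[\mathrm{MI}]}{\sqrt{\mathrm{Var}(\mathrm{MI})}}.$$

Their simulations with five or six candidates gave nearly equal selection probabilities. They attributed any remaining differences to the unused part of the null distribution. This leaves open how many candidates two moments can handle, and what further moments would add.

Table 1 shows the obstacle. Against a reference of 48 pairs, its two lists of cluster sizes give MI exactly the same mean and variance, but different distributions. No adjustment based on two moments can treat them differently.

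| Cluster size | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| Clusters in the first list | 0 | 9 | 0 | 8 | 0 | 6 | 0 | 1 |
| Clusters in the second list | 2 | 0 | 12 | 4 | 2 | 0 | 4 | 0 |

*Table 1.* Two ways to divide 96 records into 24 clusters with equal entropy.

Our results concern $m$ independent random candidates:

i) For every $k\ge2$, there are cluster sizes on which every adjustment based on $k$ moments is biased when $\ln m$ is of order $N^{(k-1)/(k+1)}$. We find the limiting bias (Theorems 1 and 2).

ii) For references made of pairs and candidates with no cluster above $N/2$, a $k$-moment adjustment attains this exponent (Theorem 3).

iii) For arbitrary cluster sizes, we give a range of $m$ in which SMI is asymptotically unbiased. The range is worst-case optimal among all ways of shifting and scaling MI, including its logarithmic factor (Theorems 4 and 5).

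## 2. Background and Related Work

We first review earlier work, then fix notation and state the published results that we use.

### 2.1. Comparison Measures and Selection Bias

The null mean of MI is due to Vinh et al. (2009) and its variance to Romano et al. (2014). Romano et al. (2016) standardized a wider family, including the Rand index, and assessed selection bias by simulation. Measures based on the full null distribution have guarantees of near or exact unbiasedness (Dobra & Gehrke, 2001; Klede et al., 2023). We know of no published bound, upper or lower, on the number of candidates that a moment-based measure can compare fairly.

Selection among many candidates depends on relative errors in tail probabilities. These have been studied for multinomial likelihood ratios (Kallenberg, 1985; Mirakhmedov, 2016) and for single- and double-indexed permutation statistics (Chen et al., 2013; Liu et al., 2026). Those results do not cover MI with arbitrary fixed marginals. The exponents $(k-1)/(k+1)$ appear in the work of Anderson et al. (1997) on maxima of independent sums, and we follow their route from tail expansions to maxima. Our lower bound also needs clusterings whose moments coincide exactly. We build them from a classical solution of the Prouhet–Tarry–Escott problem (see Borwein & Ingalls, 1994).

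### 2.2. Notation and Classes of Measures

The reference $\mathbf A$ has cluster sizes $a_1,\dots,a_r$. A candidate $\mathbf B$ has sizes $b_1,\dots,b_c$, called its *profile*. The overlaps are $n_{ij}$. With $\varphi(n)=n\ln n$ and $T=\sum_{ij}\varphi(n_{ij})$,

$$N\cdot\mathrm{MI}=T-\sum_i\varphi(a_i)-\sum_j\varphi(b_j)+\varphi(N).\tag{1}$$

Under the hypergeometric model, $\mathbf B$ is uniform given its profile. We write

$$\sigma^2=\mathrm{Var}(T),\qquad S=\mathrm{SMI}=\frac{T-ET}{\sigma},\qquad L=1+\ln N,\qquad \nu=\frac{\sigma^2}{L^2}.$$

Further, $(x)_l$ is a falling factorial, $\Delta$ is the forward difference, and $\bar\Phi$ is the standard normal tail. The letter $C$ denotes a large absolute constant that may change between occurrences.

A *pool* consists of $m\ge2$ independent random candidates with prescribed profiles. The highest score wins, and ties are broken uniformly. If candidate $l$ wins with probability $P_l$, the *bias* of the pool is $\ln(\max_lP_l/\min_lP_l)$. We consider two classes of scores.

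- A **$k$-moment measure** is any function of MI, $E[\mathrm{MI}],\dots,E[\mathrm{MI}^k]$, $c$, the entropy $H(\mathbf B)$ and the reference sizes that is strictly increasing in MI. For $k=2$ this includes AMI, SMI, and rankings by fitted normal or Gamma $p$-values.
- An **affine measure** is an increasing affine function of MI whose coefficients depend in any way on the marginals.

### 2.3. Tools

**(F1)** (Barvinok, 2016, Section 4.1.) There is an absolute $\delta_0>0$ such that every symmetric complex matrix of even order with entries within $\delta_0$ of 1 has nonzero hafnian.

**(F2)** (Saulis & Statulevičius, 1991, Lemma 2.3.) Let $W$ have mean 0, variance 1 and cumulants $|\kappa_l|\le l!/D^{l-2}$ for $l\ge3$. For $0\le x\le D/C$,

$$P(W\ge x)=\bar\Phi(x)\,e^{\Lambda(x)}\Big(1+O\Big(\frac{1+x}{D}\Big)\Big),\qquad\Lambda(x)=\sum_{l\ge3}\gamma_lx^l.$$

Here $|\gamma_l|\le(C/D)^{l-2}$ and $\gamma_3=\kappa_3/6$. In general $\gamma_l-\kappa_l/l!$ is a universal polynomial in $\kappa_3,\dots,\kappa_{l-1}$.

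For a function $F$ of a uniform permutation $\pi$ of the records and a transposition $\tau$, put

$$\nabla_\tau F(\pi)=F(\pi\tau)-F(\pi),\qquad\mathcal LF=\frac1N\sum_\tau\nabla_\tau F,\qquad\Gamma(F,G)=\frac1{2N}\sum_\tau\nabla_\tau F\,\nabla_\tau G.$$

Then $E\Gamma(F,G)=-E[F\mathcal LG]$. We abbreviate $\Gamma(F,F)$ to $\Gamma(F)$.

**(F3)** (Gao & Quastel, 2003.) $E[Fe^F]-E[e^F]\ln E[e^F]\le C\,E\Gamma(F,e^F)$.

**(F4)** (Chatterjee, 2007, Proposition 1.1.) If $X=\sum_xh_{x,\pi(x)}$ with all $h_{xy}\in[0,1]$, then $P(|X-EX|\ge t)\le2\exp(-t^2/(4EX+2t))$.

The following lemma turns tail estimates into bounds on bias.

**Lemma 1.** *Let the smallest of independent variables $U_1,\dots,U_m\in(0,1)$ win. Suppose $e^{-\eta}t\le P(U_l<t)\le P(U_l\le t)\le e^\eta t$ for all $l$ and all $t\in[t_0,1)$. If $\omega=e^\eta t_0\le1$, then*

$$e^{-2\eta}(1-\omega)^m\le mP_l\le e^{2\eta}(1+\omega)^m.$$

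*Proof.* Let $F_l^-(t)=P(U_l<t)$ and $F_l(t)=P(U_l\le t)$. For all $l,l'$ we have $F_{l'}\le e^{2\eta}F_l^-+\omega$ on $(0,1)$. The variable $F_l^-(U_l)$ is stochastically at most uniform, and $F_l(U_l)$ is stochastically at least uniform. Conditioning on $U_l$ gives

$$\int_0^1(1-\omega-e^{2\eta}u)_+^{m-1}\,du\le P_l\le\int_0^1(1+\omega-e^{-2\eta}u)^{m-1}\,du.$$

Integration gives the claim. □

## 3. Limits of Moment-Based Adjustment

In this section $\mathbf A$ is the *pair reference*, with $N/2$ clusters of size 2. Let $K$ count the reference pairs that $\mathbf B$ keeps together, so that $T=(2\ln2)K$. The law of $K$ is unchanged if we fix $\mathbf B$ and draw the pairs as a uniform perfect matching. Hence

$$E\binom Kl=\frac{w_l}{(N-1)(N-3)\cdots(N-2l+1)},\tag{2}$$

where $w_l$ counts the sets of $l$ disjoint pairs of records that lie inside clusters of $\mathbf B$.

### 3.1. Clusterings with Identical Moments

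**Theorem 1.** *Fix $k\ge2$. There is an even $N_k$ such that every multiple $N$ of $N_k$ admits two profiles with the following properties.*

1. *They have the same number of clusters and the same entropy. Their sizes are fixed fractions of $N$, each at most $1/2$.*
2. *Against the pair reference, they give MI exactly the same first $k$ moments.*
3. *The cumulants of $K$ of order $k+1$ differ by $(A_k+o(1))N$, where $A_k\ne0$.*

*Proof.* **Step 1: the profiles.** Let $d=k+2$. For $u=0,\dots,d$, put $\binom du$ copies of $u+1$ in a multiset $\mathcal E$ if $u$ is even, and in $\mathcal O$ if $u$ is odd. The quantity $\sum_{\mathcal E}x^l-\sum_{\mathcal O}x^l$ is, up to sign, a $d$-th finite difference of $x^l$. It vanishes for $0\le l<d$ and is nonzero for $l=d$.

Write $2\mathcal E$ for $\mathcal E$ with every element doubled, and set

$$\mathbf b=2\mathcal E\uplus\mathcal O\uplus\mathcal O,\qquad\mathbf b'=2\mathcal O\uplus\mathcal E\uplus\mathcal E.$$

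Their $l$-th power sums differ by $(2^l-2)(\sum_{\mathcal E}x^l-\sum_{\mathcal O}x^l)$. They therefore agree for $0\le l\le k+1$ and differ for $l=k+2$.

The common total is $N_k=4\sum_{\mathcal E}x=4\sum_{\mathcal O}x$, so no size exceeds $N_k/2$. Since $\varphi(2x)=2\varphi(x)+2x\ln2$, the sums $\sum_j\varphi(b_j)$ agree, and so do the entropies. Multiplying all sizes by $N/N_k$ gives property 1. By (1), MI is the same affine function of $K$ for both profiles.

**Step 2: one cluster.** A cluster of size $b$ has matching generating function $Q_b(u)=\sum_l(b)_{2l}u^l/(2^ll!)$. With $\vartheta=u\,d/du$, comparing coefficients gives

$$2\vartheta Q_b=u(b-2\vartheta)(b-1-2\vartheta)Q_b.$$

Thus $y=\vartheta\ln Q_b=\sum_{l\ge1}y_l(b)u^l$ satisfies $2y=u[b(b-1)-2(2b-1)y+4y^2+4\vartheta y]$. Equivalently,

$$y_1=\binom b2,\qquad y_{l+1}=-(2b-2l-1)y_l+2\sum_{i=1}^{l-1}y_iy_{l-i}.\tag{3}$$

By induction, $y_l$ is a polynomial in $b$ of degree exactly $l+1$, with leading sign $(-1)^{l-1}$. Indeed, every term in the formula for $y_{l+1}$ has degree $l+2$ and leading sign $(-1)^l$.

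**Step 3: the moments.** We have

$$\ln\sum_lw_lu^l=\sum_{l\ge1}\frac{u^l}{l}\sum_jy_l(b_j).$$

By Steps 1 and 2, the two profiles give the same coefficients through $u^k$. At $u^{k+1}$ they differ by a nonzero constant times $N^{k+2}$. The same holds for the $w_l$.

By (2), the first $k$ moments of $K$ agree, and the next ones differ by $(A_k+o(1))N$ with $A_k\neq0$. The cumulants of order $k+1$ then differ by the same amount. □

### 3.2. Selection Bias of Every $k$-Moment Measure

We bound cumulants by the standard passage through a zero-free disc (cf. Lebowitz et al., 2016).

**Lemma 2.** *Suppose the largest cluster of $\mathbf B$ has size $b\in[2,N/2]$, and let $v=\mathrm{Var}(K)$. Then $v\ge EK/4$, and (F2) applies to $S$ with $D=\sqrt v/C$.*

*Proof.* By (3), $2w_2=w_1^2-w_1-\sum_j(b_j)_3$. With (2) this gives

$$v=\frac{2w_1^2/(N-1)+(N-4)w_1-\sum_j(b_j)_3}{(N-1)(N-3)}.\tag{4}$$

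Using $\sum_j(b_j)_3\le2(b-2)w_1$ and $2w_1\ge b(b-1)$, we obtain

$$v\ge EK\cdot\frac{(N-b)(N-b-1)}{(N-1)(N-3)}\ge\frac{EK}4.$$

Up to a positive factor, $Ee^{zK}$ is the hafnian of the matrix with entries $e^z$ inside clusters and 1 elsewhere. By (F1), $f(z)=\ln Ee^{zK}$ is analytic on a disc of absolute radius, with $f(0)=0$.

The factors in the denominator of (2) have geometric mean at least $((N-1)!!)^{2/N}\ge N/(2e)$. Also $w_l\le w_1^l/l!$. Hence $|E(1+u)^K|\le\exp(2e|u|EK)$, so $\mathrm{Re}f\le Cv$ on the disc. By the Borel–Carathéodory inequality, the $l$-th cumulant of $K$ is at most $l!\,C^lv$ in absolute value. Dividing by $v^{l/2}$ completes the proof. □

**Theorem 2.** *Fix $k\ge2$. Against the pair reference, take a pool with $m/2$ candidates of each profile from Theorem 1. Suppose $m\to\infty$, $\ln m=o(N)$, and*

$$\frac{(\ln m)^{(k+1)/2}}{N^{(k-1)/2}}\to\rho\in[0,\infty].$$

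*Then the bias of every $k$-moment measure tends to $\zeta_k\rho$, where $\zeta_k>0$ depends only on $k$. If $\rho=\infty$, one profile wins with probability tending to 1.*

*Proof.* By Theorem 1, the measure applies the same strictly increasing function to $S$ for both profiles. The winner therefore has the largest $S$.

By (4) and Lemma 2, $v/N$ has a positive limit. The two series $\Lambda_1,\Lambda_2$ from (F2) agree through $x^k$. Their next coefficients differ by $(A_k+o(1))N/((k+1)!\,v^{(k+1)/2})$. Label the profiles so that this difference is positive. For $x=o(\sqrt N)$ the later terms are of smaller order. Hence, for a suitable $\zeta_k>0$,

$$\Lambda_1(x)-\Lambda_2(x)\to\zeta_k\rho\qquad\text{whenever }x\sim\sqrt{2\ln m}.$$

Since $\Lambda_2(x)=o(x^2)$, we can choose $x_m\sim\sqrt{2\ln m}$ with $\frac m2\bar\Phi(x_m)e^{\Lambda_2(x_m)}=1$. Fix $y\in\mathbb R$. Moving to $x=x_m+y/x_m$ multiplies $\bar\Phi$ by $e^{-y}+o(1)$ and changes $\Lambda_2$ by $O(x_m/\sqrt N)=o(1)$. By (F2), the SMI values $S_1,S_2$ of the two profiles satisfy

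$$\tfrac m2P(S_2\ge x)\to e^{-y},\qquad\tfrac m2P(S_1\ge x)\to e^{\zeta_k\rho-y}.$$

For finite $\rho$, the two rescaled maxima converge to independent Gumbel variables, the first shifted by $\zeta_k\rho$. The difference of two independent standard Gumbel variables is logistic, so the odds that the first profile wins tend to $e^{\zeta_k\rho}$. For $\rho=\infty$, the first rescaled maximum diverges while the second is tight. □

In this example $N/(rc)=2/c$, inside the region $N/(rc)<5$ where Romano et al. (2014) recommend SMI. The Rand index is also the same increasing affine function of $K$ for both profiles. Theorem 2 therefore covers its moment-based adjustments too.

### 3.3. Attaining the Exponent

**Theorem 3.** *Fix $k\ge2$. Take the pair reference and candidates whose largest cluster has size in $[2,N/2]$. There is a $k$-moment measure on these candidates whose bias tends to 0 whenever*

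$$\ln m=o\big((\sigma_*^2)^{(k-1)/(k+1)}\big),$$

*where $\sigma_*^2$ is the least value of $\sigma^2$ in the pool.*

In Theorem 2, $\sigma_*^2$ has order $N$, so the two results match.

*Proof.* Let $\hat x$ be $x$ clipped to $[0,\sqrt v/C]$, and define

$$\Psi(x)=\bar\Phi(x)\exp\Big(\sum_{l=3}^k\gamma_l\hat x^l\Big).$$

For large $C$, the exponent has derivative at most $\hat x/2$ in absolute value. Thus $\Psi$ decreases continuously from 1 to 0, and $\Psi(x)\le e^{-x^2/4}$ for $x\ge0$. The score $-\Psi(S)$ is a $k$-moment measure.

Put $t_0=1/(m\sigma_*^2)$. Every $t\in[t_0,1)$ equals $\Psi(x)$ for some $x\le2\sqrt{\ln(1/t_0)}$. If $x\ge0$, Lemma 2 and (F2) give

$$\ln\frac{P(S\ge x)}{\Psi(x)}=O_k\Big(\frac{x^{k+1}}{v^{(k-1)/2}}+\frac{1+x}{\sqrt v}\Big)=o(1)$$

uniformly over the pool. If $x<0$, the same conclusion holds because the cumulant bounds force $S$ to be asymptotically normal. It also holds for $P(S>x)$, by continuity of $\Psi$. Now apply Lemma 1 to the variables $\Psi(S)$. □

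## 4. Standardization with Arbitrary Cluster Sizes

The reference and the profiles are now arbitrary. Each candidate may also be induced on its own fixed subset of the records, with $N$ and $\nu$ computed on that subset. This covers both kinds of bias studied by Romano et al. (2014): towards more clusters and towards fewer records.

**Theorem 4.** *Let $\nu_*$ be the least value of $\nu$ in the pool. Suppose $\nu_*\to\infty$ and $\rho=\limsup(\ln m)^{3/2}/\sqrt{\nu_*}\le1/C$. Then the bias of SMI is at most $C\rho+o(1)$. In particular, it tends to 0 if $\ln m=o(\nu_*^{1/3})$.*

The proof occupies Sections 4.1–4.3. It uses Stein's method with a bound on second differences, as in Chatterjee (2007; 2009). Put $\varepsilon=L/\sigma=\nu^{-1/2}$. Since $\Delta^2\varphi(n)=\int_0^1\!\int_0^1(n+s+t)^{-1}\,ds\,dt$, on the range of the counts we have

$$0\le\Delta\varphi\le L,\qquad\frac1{n+1}\le\Delta^2\varphi(n)\le\frac2{n+1},\qquad\Delta^3\varphi\le0.\tag{5}$$

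A transposition changes at most four cells, each by one.

### 4.1. Variance and Single Swaps

We first recall the Hahn polynomial description of one cell (Karlin & McGregor, 1961). Let its marginals be $a,b$, its mean $\mu=ab/N$, and its support $\{n_0,\dots,n_1\}$. Here $n_0=\max(0,a+b-N)$ and $n_1-n_0\le N/2$. Define

$$\beta(n)=\frac{(a-n)(b-n)}N,\qquad\delta(n)=\frac{n(n+N-a-b)}N.$$

Exactly $N\beta(n)$ transpositions raise the count, and $N\delta(n)$ lower it. Note that $\beta(n)\le\mu$ and $\delta(n)\le n-n_0$.

On $I_s=\{n_0,\dots,n_1-s\}$ let

$$\mathcal L_sh(n)=\beta(n+s)\Delta h(n)-\delta(n)\Delta h(n-1).$$

Then $\mathcal L$ acts on functions of this cell as $\mathcal L_0$. Since $\beta(n+s)-\delta(n)$ is affine with slope $-(1-2s/N)$, taking differences gives

$$\Delta^s\mathcal L_0=(\mathcal L_s-\lambda_s)\Delta^s,\qquad\lambda_s=s(N+1-s)/N.\tag{6}$$

Let $\langle\cdot,\cdot\rangle_s$ use the weight $P(n)\beta(n)\cdots\beta(n+s-1)$ on $I_s$, where $P(n)$ is the law of the count. This weight is proportional to $\mathrm{Hyp}(a-s,b-s,N-2s)$. Summation by parts gives $\langle h,-\mathcal L_sh'\rangle_s=\langle\Delta h,\Delta h'\rangle_{s+1}$.

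Let $p_l$ be the orthonormal polynomials of the cell, with positive leading coefficients. By (6) and self-adjointness, $\mathcal L_0p_l=-\lambda_lp_l$. Consequently

$$\langle\Delta^2p_l,\Delta^2p_{l'}\rangle_2=\lambda_l(\lambda_l-1)\mathbf 1\{l=l'\}.\tag{7}$$

The eigenvalues $1=\lambda_1<\lambda_2<\cdots$ do not depend on the cell. Thus the $p_l$ of different degrees are orthogonal even across cells. In each cell write $\varphi=\sum_lq_lp_l$, with $q_l=0$ for $l>n_1-n_0$.

**Lemma 3.** *We have $E\Gamma(T)\le192\sigma^2$. If all cluster sizes lie in $[2,N/2]$, then also $\sigma^2\ge\sum_{ij}\min(1,\mu_{ij}^2)/C$.*

*Proof.* **Step 1: one cell.** Let $X\sim\mathrm{Hyp}(a',b',N')$ have mean $\mu'$. The mass of $\mathrm{Hyp}(a'+2,b'+2,N'+2)$ at $n+2$ is at least $\mu'^2P(X=n)/((n+1)(n+2))$. Hence $E(X+1)^{-2}\le\min(1,2/\mu'^2)$. Jensen's inequality gives $E(X+1)^{-1}\ge1/(1+\mu')$.

When $I_2$ is nonempty, apply this to $\mathrm{Hyp}(a-2,b-2,N-4)$. Since $\Delta^2p_2$ is a positive constant, (5) and (7) give $q_2>0$ and

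$$\sum_l\lambda_l(\lambda_l-1)q_l^2=\langle\Delta^2\varphi,\Delta^2\varphi\rangle_2\le24\,\frac{\langle\Delta^2\varphi,1\rangle_2^2}{\langle1,1\rangle_2}=24\lambda_2(\lambda_2-1)q_2^2.\tag{8}$$

As $\lambda_2<2$, every cell satisfies $\sum_{l\ge2}\lambda_lq_l^2\le48q_2^2$.

**Step 2: two cells.** Condition on one cell having count $n$, and collapse the table to $2\times2$ around it. Any other cell lies in a block with count $a-n$, $b-n$ or $n+N-a-b$. By symmetry within that block, its conditional $l$-th factorial moment is a nonnegative constant times the $l$-th falling factorial of the block count.

The conditional mean of its polynomial $p_2$ is therefore a quadratic in $n$ with nonnegative leading coefficient. So the polynomials $p_2$ of any two cells are nonnegatively correlated. Writing $T_1=\sum_{\text{cells}}q_1p_1$, we get

$$\sigma^2\ge\mathrm{Var}(T_1)+\sum_{\text{cells}}q_2^2.$$

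**Step 3: the table.** A transposition changes at most four cells, so

$$E\Gamma(T)=\mathrm{Var}(T_1)+E\Gamma(T-T_1)\le\mathrm{Var}(T_1)+4\sum_{\text{cells}}\sum_{l\ge2}\lambda_lq_l^2\le192\sigma^2.$$

Finally, if $2\le a,b\le N/2$, then $\mu'\le\mu$ and

$$\langle1,1\rangle_2=\frac{(a)_2(b)_2(N-a)_2(N-b)_2}{N^2(N)_4}\ge\frac{\mu^2}C.$$

The last equality in (8) then gives $q_2^2\ge\min(1,\mu^2)/C$. □

### 4.2. Concentration of the Swap Increments

Let $g_{ij}=\sum_{l\ge1}q_lp_l/\lambda_l$ and $g=\sum_{ij}g_{ij}(n_{ij})$. Then

$$-\mathcal Lg=T-ET,\qquad E\Gamma(T,g)=\sigma^2,\qquad E\Gamma(g)\le\sigma^2.$$

By Lemma 3, $E\Gamma(T\pm g)\le C\sigma^2$. Define

$$V=\sigma^{-2}\sum_\pm\big|\Gamma(T\pm g)-E\Gamma(T\pm g)\big|.$$

**Lemma 4.** *If $\varepsilon\le1$, then $Ee^{uV}\le Ce^{C\varepsilon^2u^2}$ for $0\le u\le1/(C\varepsilon^2)$.*

*Proof.* For a cell function $f$, let $y=|\Delta^2f|$, extended by zero outside $I_2$. Call $f$ *regular* if $|\Delta f|\le CL$ and, for all $n\in I_0$,

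$$\beta(n)[y(n-1)+y(n)]+\delta(n)[y(n-2)+y(n-1)]\le CL.\tag{9}$$

**Step 1: $g_{ij}$ is regular.** By (6), $(\lambda_s-\mathcal L_s)\Delta^sg_{ij}=\Delta^s\varphi$. Evaluating at a maximum and at a minimum shows that $\lambda_s\Delta^sg_{ij}$ lies between the extremes of $\Delta^s\varphi$. By (5), $0\le\Delta g_{ij}\le L$, and $y=\Delta^2g_{ij}$ is nonnegative and nonincreasing on $I_2$.

It follows that $(n-n_0+1)y(n)\le L$. Hence $\delta(n)y(n-1)\le L$ and $\delta(n)y(n-2)\le2L$. The equation for $s=1$ gives

$$\beta(n+1)y(n)=\Delta g_{ij}(n)-\Delta\varphi(n)+\delta(n)y(n-1)\le2L.$$

Since $\beta(n)\le\beta(n+1)+2$, (9) follows.

**Step 2: a regular substitute for $T$.** Call a cell *heavy* if $\mu\ge100L$. In heavy cells choose $\tilde\varphi$ with $\Delta\tilde\varphi(n)=\Delta\varphi(\max(n,\lfloor\mu/2\rfloor))$. In other cells let $\tilde\varphi=\varphi$. In both cases (5) gives $\mu y(n)\le CL$ and $y(n)\le2/(n+1)$, so $\tilde\varphi$ is regular. Let $\tilde T$ be the sum of these cell functions.

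Call a heavy cell *depleted* if its count is at most $\mu/2$. Let $Y$ be the sum of $\mu$ over the depleted cells. Only these cells contribute to $\nabla_\tau(T-\tilde T)$, and each is changed by at most $2N\mu$ transpositions. Hence

$$|\Gamma(T\pm g)-\Gamma(\tilde T\pm g)|\le CL^2Y.\tag{10}$$

By (F4), a given set of heavy cells with total mean $\bar\mu$ is entirely depleted with probability at most $2e^{-\bar\mu/20}$. There are at most $N$ heavy cells. Summing over sets gives

$$Ee^{Y/40}\le2\prod_{\text{heavy}}(1+e^{-\mu/40})\le2e.\tag{11}$$

**Step 3: second differences.** Let $F=\tilde T\pm g$ and $Z=\Gamma(F)$. By (10) and (11), $EZ\le C\sigma^2$. Fix $\pi$ and put

$$H(\tau',\tau)=|\nabla_\tau F(\pi\tau')-\nabla_\tau F(\pi)|.$$

Every row sum and every column sum of $H$ is at most $CNL$. To see this, fix one transposition and consider two cases for the other.

- It shares a record with the fixed one. There are at most $2N$ such transpositions, and each contributes at most $CL$.
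- It is disjoint from the fixed one. Their effects on the counts then add, so $H$ is bounded by second differences in the cells that both change. By (9), each cell changed by the fixed transposition contributes at most $CNL$ in total.

This gives $|\nabla_{\tau'}Z|\le CL^2$. It also shows that $H/N$ has operator norm at most $CL$. From $x^2-x'^2\le2|x||x-x'|$ we obtain

$$\frac1N\sum_{\tau'}(-\nabla_{\tau'}Z)_+^2\le\frac1N\sum_{\tau'}\Big(\frac1N\sum_\tau H(\tau',\tau)|\nabla_\tau F|\Big)^2\le CL^2Z.\tag{12}$$

**Step 4: concentration.** We use the entropy argument for self-bounding functions (cf. Maurer, 2006). Let $\ell(u)=\ln Ee^{uZ}$ and $|u|\le1/(CL^2)$. In $E\Gamma(uZ,e^{uZ})$, count each pair $\{\pi,\pi\tau'\}$ from the end where $Z$ is larger. Then (F3), (12) and the bound on $|\nabla Z|$ give

$$u\ell'(u)-\ell(u)\le Bu^2\ell'(u),\qquad B=CL^2.$$

Integrating $(\ell/u)'\le B\ell'$ between 0 and $u$ gives $(1-Bu)\ell(u)\le uEZ$ for either sign of $u$. Hence

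$$\ln Ee^{u(Z-EZ)}\le CL^2\sigma^2u^2\qquad\text{for }|u|\le1/(CL^2).$$

Hölder's inequality combines this with (10) and (11) to give the lemma. □

### 4.3. From Tails to Selection Probabilities

**Lemma 5.** *If $\varepsilon\le1/C$, $x\ge0$ and $\varepsilon(1+x)^3\le1$, then*

$$\frac{P(S>x)}{\bar\Phi(x)}=1+O\big(\varepsilon(1+x)^3+\sqrt\varepsilon(1+x)\big).$$

*For $x\le0$ the ratio is $1+O(\sqrt\varepsilon)$.*

*Proof.* Let $M(z)=Ee^{zS}$, where $|z|\le2\varepsilon^{-1/2}$ and $\theta=\mathrm{Re}\,z\ge0$. Put $\psi(\theta)=\ln M(\theta)$, and let $E_\theta$ denote expectation with density $e^{\theta S}/M(\theta)$.

We have $M'(z)=\sigma^{-1}E\Gamma(g,e^{zS})$ and $|\nabla_\tau S|\le4\varepsilon$. Polarization gives

$$|\sigma^{-2}\Gamma(T,g)-1|\le V,\qquad\frac1{2N\sigma^2}\sum_\tau|\nabla_\tau T\,\nabla_\tau g|\le C+V.$$

Expanding $e^{z\nabla_\tau S}-1$ to first order yields

$$|M'(z)-zM(z)|\le C|z|\,(E_\theta V+\varepsilon|z|)\,M(\theta).\tag{13}$$

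The tilted law has relative entropy $\theta\psi'-\psi\le\theta\psi'$. Hence $uE_\theta V\le\theta\psi'+\ln Ee^{uV}$. Taking $u=(1+\theta)/\varepsilon$ in Lemma 4 gives

$$E_\theta V\le\varepsilon\psi'(\theta)+C\varepsilon(1+\theta).$$

Substituting this in (13) at $z=\theta$ shows that $\psi'(\theta)\le3\theta$. Therefore

$$|M'(z)-zM(z)|\le C\varepsilon(1+|z|)^2M(\theta).\tag{14}$$

In particular, $\psi(x)=x^2/2+O(\varepsilon(1+x)^3)$.

Let $\chi(t)=E_xe^{it(S-x)}$. By (14), $|\chi'(t)+t\chi(t)|\le C\varepsilon(1+x+|t|)^2$ for $|t|\le\varepsilon^{-1/2}$. Solving gives

$$|\chi(t)-e^{-t^2/2}|\le C\varepsilon(1+x+|t|)^2\min(|t|,1/|t|).$$

By Esseen's smoothing inequality, the tilted law of $S-x$ is within Kolmogorov distance $C(\varepsilon(1+x)^2+\sqrt\varepsilon)$ of the standard normal. At $x=0$ this proves the claim for nonpositive arguments.

Finally,

$$P(S>x)=e^{\psi(x)-x^2}E_x\big[e^{-x(S-x)}\mathbf 1\{S>x\}\big].$$

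The integrand has total variation at most 2. Its expectation under the normal law is $e^{x^2/2}\bar\Phi(x)\ge1/(C(1+x))$. The claim follows. □

*Proof of Theorem 4.* Apply Lemma 1 to the variables $\bar\Phi(S)$ with $t_0=1/(m\nu_*)$. Only arguments $x\le\sqrt{2\ln(m\nu_*)}$ occur. By Lemma 5 and its left limits, we may take $\eta\le C\rho+o(1)$. Since $m\omega=e^\eta/\nu_*\to0$, the bias is at most $4\eta+o(1)$. □

### 4.4. Optimality Among Affine Measures

An affine measure may use any information about the marginals, so Theorem 2 does not cover it. The next example does, and it shows that the logarithm in $\nu$ is needed.

**Theorem 5.** *Let $4\mid N$, $t\to\infty$ and $t\le N/16$. Let the reference have $N/4$ singletons and one other cluster. Consider two profiles, with $t$ and $4t$ singletons respectively and one other cluster. Both have $t/C\le\nu\le Ct$. Fix $\rho>0$ and an affine measure. For all large $N$, some pool of these profiles with $(\ln m)^{3/2}\le\rho\sqrt t$ has bias at least $\rho/C$.*

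*Proof.* Let the candidate have $t'\in\{t,4t\}$ singletons. The number of records that are singletons in both clusterings is $X\sim\mathrm{Hyp}(N/4,t',N)$, and $T=\varphi(3N/4-t'+X)$. The variance and skewness of $X$ are

$$v=\frac{3t'(N-t')}{16(N-1)},\qquad6\gamma=\frac{N-2t'}{2(N-2)\sqrt v}.$$

The second profile has at least three times the variance of the first. So the two values of $\gamma$ satisfy $|\gamma^{(1)}-\gamma^{(2)}|\ge1/(C\sqrt t)$.

On $[N/2,N]$ we have $\varphi'=\ln N+O(1)$ and $0<\varphi''\le2/N$. Hence $\nu\sim v$. Moreover, with $W=(X-EX)/\sqrt v$, MI increases with $W$ and is an increasing affine function of

$$\tilde W=W+O\big(W^2\sqrt v/(N\ln N)\big).$$

A hypergeometric variable is a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Thus (F2) applies to $W$ with $D=\sqrt v/C$. For $z$ of order $t^{1/6}$ and fixed $y$, it gives

$$P(W\ge z+\gamma z^2+y/z)\sim e^{-y}\bar\Phi(z).$$

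In this range $\tilde W-W=o(1/z)$. So the maximum of $\lfloor1/\bar\Phi(z)\rfloor$ copies of $\tilde W$ equals $z+\gamma z^2+\xi/z$, where $\xi$ converges to a standard Gumbel variable.

Form a pool with that many candidates of each profile. Label the profiles so that the slope of the score in $\tilde W$ for profile 2 is $w\le1$ times that for profile 1. The winner is decided by the sign of $\xi_1-w\xi_2+h(z)$, where

$$h(z)/z=\alpha+(1-w)z+(\gamma^{(1)}-w\gamma^{(2)})z^2$$

and $\alpha,w$ do not depend on $z$.

Let $z_0=(\rho\sqrt t)^{1/3}/3$, and take the three pools with $z=z_0,2z_0,3z_0$. For large $N$ each satisfies $\ln m\le9z_0^2$, which is the required bound on $m$.

Suppose all three biases stay bounded along a subsequence. Since $\xi_1-w\xi_2$ is tight, the three values of $h$ are bounded. The second difference of $h(z)/z$ gives

$$2(\gamma^{(1)}-w\gamma^{(2)})z_0^3=h(z_0)-h(2z_0)+h(3z_0)/3.$$

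The first difference then gives $(1-w)z_0^2=O(1)$, so $w\to1$. Hence one of the three values satisfies

$$|h|\ge\tfrac67|\gamma^{(1)}-\gamma^{(2)}|z_0^3-o(1)\ge\rho/C.$$

As $\xi_1-w\xi_2$ converges to a logistic variable, the bias of that pool is $|h|+o(1)$. □

## 5. Discussion and Conclusion

Against the pair reference, with variance of order $N$ and no cluster above $N/2$, two moments give fair selection for $\ln m=o(N^{1/3})$. Three moments reach $o(N^{1/2})$ and four reach $o(N^{3/5})$. The profiles of Theorem 1 show that no other use of the same moments extends these ranges.

For SMI the guarantee holds for all marginals, and it is worst-case optimal among affine measures. If both clusterings have equal-size clusters with sizes in $[2,N/2]$, Lemma 3 gives

$$\nu\ge\frac{\min\{rc,\;N^2/(rc)\}}{C\ln^2N}.$$

The condition $N/(rc)<5$ does not ensure fair selection by itself, since both of our constructions satisfy it. The quantity to check is $(\ln m)^3/\nu_*$, which needs only the variances already computed for SMI.

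These results are asymptotic, the constants are not optimized, and the candidates are independent. For $k\ge3$ we have proved the matching upper bound only for the pair reference.

## References

Anderson, C. W., Coles, S. G., and Hüsler, J. Maxima of Poisson-like variables and related triangular arrays. *Ann. Appl. Probab.*, 7, 1997.

Barvinok, A. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

Borwein, P. and Ingalls, C. The Prouhet–Tarry–Escott problem revisited. *Enseign. Math.*, 40, 1994.

Chatterjee, S. Stein's method for concentration inequalities. *Probab. Theory Relat. Fields*, 138, 2007.

Chatterjee, S. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*, 143, 2009.

Chen, L. H. Y., Fang, X., and Shao, Q.-M. From Stein identities to moderate deviations. *Ann. Probab.*, 41, 2013.

Dobra, A. and Gehrke, J. Bias correction in classification tree construction. In *ICML*, 2001.

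Gao, F. and Quastel, J. Exponential decay of entropy in the random transposition and Bernoulli–Laplace models. *Ann. Appl. Probab.*, 13, 2003.

Kallenberg, W. C. M. On moderate and large deviations in multinomial distributions. *Ann. Statist.*, 13, 1985.

Karlin, S. and McGregor, J. The Hahn polynomials, formulas and an application. *Scripta Math.*, 26, 1961.

Klede, K., Altstidl, T., Zanca, D., and Eskofier, B. p-value adjustment for monotonous, unbiased, and fast clustering comparison. In *NeurIPS*, 2023.

Lebowitz, J. L., Pittel, B., Ruelle, D., and Speer, E. R. Central limit theorems, Lee–Yang zeros, and graph-counting polynomials. *J. Combin. Theory A*, 141, 2016.

Liu, S.-H., Shao, Q.-M., and Xu, J.-Y. Cramér-type moderate deviation for double index permutation statistics. arXiv:2603.25459, 2026.

Maurer, A. Concentration inequalities for functions of independent variables. *Random Struct. Algorithms*, 29, 2006.

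Mirakhmedov, S. The probabilities of large deviations for the chi-square and log-likelihood ratio statistics. arXiv:1606.00250, 2016.

Romano, S., Bailey, J., Vinh, N. X., and Verspoor, K. Standardized mutual information for clustering comparisons: One step further in adjustment for chance. In *ICML*, 2014.

Romano, S., Vinh, N. X., Bailey, J., and Verspoor, K. Adjusting for chance clustering comparison measures. *JMLR*, 17, 2016.

Saulis, L. and Statulevičius, V. *Limit Theorems for Large Deviations*. Kluwer, 1991.

Vatutin, V. A. and Mikhailov, V. G. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.*, 27, 1982.

Vinh, N. X., Epps, J., and Bailey, J. Information theoretic measures for clusterings comparison: Is a correction for chance necessary? In *ICML*, 2009.
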